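\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A convexity proof of input-to-state stability for a conservation law with nonlocal velocity $A/(B+W)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of G\"ottlich, Herty and Weldegiyorgis on input-to-state stability (ISS) in $L^2$ for a re-entrant manufacturing model with velocity $A/(B+W)$ and measurement error. It covers every equilibrium $\rho^*\ge0$, every feedback parameter $k\in[0,1)$ and every non-negative weak solution starting within an arbitrary distance $R$ of the equilibrium. The feedback law is a convex combination, so one application of Jensen's inequality shows that a squared $L^2$ norm with an affine weight is a Lyapunov function. The constants are explicit and independent of the disturbance, and only the decay rate depends on $R$. Under the CFL condition, the same argument gives the same estimate for the upwind scheme, with the feedback imposed from the initial step on.
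\end{abstract}

\section{Introduction}

A factory in which many items return repeatedly to the same machines can be described by a density $\rho(t,x)$ of products at time $t$ and stage of completion $x$. In the model of Armbruster et al.\ \cite{Armbruster}, all items advance at one speed, which is determined by the total load:
\begin{equation}\label{eq:pde}
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx,\qquad t>0,\ x\in(0,1).
\end{equation}
We consider the velocity
\begin{equation}\label{eq:velocity}
\lambda(s)=\frac{A}{B+s},\qquad A,B>0.
\end{equation}
The control is the influx $U(t)=\lambda(W(t))\rho(t,0)$. To reach a constant density $\rho^*\ge0$, one feeds back the outgoing density, measured with an error $d(t)$:
\begin{equation}\label{eq:feedback}
U(t)-\rho^*\lambda(\rho^*)=k\Big(\big(\rho(t,1)+d(t)\big)\lambda(W(t))-\rho^*\lambda(\rho^*)\Big).
\end{equation}

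For $d\equiv0$ and general velocities, Coron and Wang \cite{CW} characterized the exponential stability of the linearized closed loop and proved nonlinear stability results, which are local when $\rho^*\ne0$. Chen, Liu and Wang \cite{CLW} removed the smallness assumption on the data for the velocity \eqref{eq:velocity} and also treated the upwind scheme. In the presence of disturbances, Karafyllis and Krstic \cite{KK1} obtained estimates in logarithmic norms for a different feedback, based on measuring $W$. Zheng and Zhu \cite{ZZ} recently applied generalized Lyapunov functionals to ISS and local ISS of this type of equation in $L^q$ norms.

The result considered here is due to G\"ottlich, Herty and Weldegiyorgis \cite[Theorem 2.4]{GHW}. It states that, for $\rho^*\ge0$ and $k\in[0,1)$, the non-negative weak solutions of \eqref{eq:pde}--\eqref{eq:feedback} with data in a ball of $L^2(0,1)$ satisfy an ISS estimate. Their proof extends that of \cite{CLW} and uses the Lyapunov function of \cite{CW},
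\begin{equation}\label{eq:old}
\int_0^1e^{-\beta x}(\rho-\rho^*)^2\,dx+a\,(W-\rho^*)^2 .
\end{equation}
For $\rho^*>0$ the coefficient $a$ is negative. One has to complete squares in the boundary terms and then choose $a$ and $\beta$ so that \eqref{eq:old} is both coercive and dissipative. In the arXiv version of \cite{GHW}, to which all our comments refer, the choice requires $\beta>0$ and $e^{-\beta}>2k$, so the argument written there does not reach $k\ge1/2$.

In this paper we replace \eqref{eq:old} by the single term
\[
\int_0^1(1-cx)(\rho-\rho^*)^2\,dx
\]
with an explicit $c\in(0,1)$. Coercivity is then immediate. For dissipation, we read \eqref{eq:feedback} as saying that the incoming deviation from $\rho^*$ is an average of the outgoing deviation, the mean deviation and a multiple of $d$. Jensen's inequality bounds its square, and the weight absorbs the two state terms that result. No cross terms occur and no parameter has to be tuned. The proof covers all $k\in[0,1)$ and applies directly to weak solutions, without approximation by classical ones.

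The tools are classical. The identity \eqref{eq:theta}, which makes the boundary condition linear, is the one used in \cite{GHW}. The representation along characteristics, and the idea of bounding the mass in order to bound the velocity from below, are found in \cite{CW}. Transport equations with nonlocal boundary conditions are closely related to integral delay equations \cite{KK2}. In the Lyapunov--Krasovskii approach to the latter (see, e.g., \cite{MA}), affine weights and Jensen's inequality are standard devices. Applying convexity to a renewal boundary condition is also the mechanism of the relative entropy method \cite{MMP}, and affine weights have been used for hyperbolic systems in \cite{YY}. Our contribution is the observation that these devices suffice for the theorem of \cite{GHW}. The proofs of our theorems use no result from the papers above.

Section~\ref{sec:cont} contains the theorem and its proof. Section~\ref{sec:disc} transfers the argument to the upwind scheme. Section~\ref{sec:ex} tests the constants on two examples.

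\section{Stability of the conservation law with measurement error}\label{sec:cont}

Fix $\rho^*\ge0$ and $k\in[0,1)$, and write $\|\cdot\|$ for the norm of $L^2(0,1)$. Disturbances are bounded measurable functions $d:[0,\infty)\to\mathbb R$.

\begin{definition}[Weak solution]\label{def:weak}
A non-negative function $\rho\in C^0([0,\infty);L^2(0,1))$ is a weak solution of \eqref{eq:pde}--\eqref{eq:feedback} with initial datum $\rho_0=\rho(0,\cdot)$ if
\begin{multline*}
\int_0^T\!\!\int_0^1\rho\,\big(\partial_t\varphi+\lambda(W)\partial_x\varphi\big)\,dx\,dt+\int_0^1\rho_0(x)\varphi(0,x)\,dx\\
+\int_0^T\Big((1-k)\rho^*\lambda(\rho^*)+k\lambda(W(t))d(t)\Big)\varphi(t,0)\,dt=0
\end{multline*}
for all $T>0$ and all $\varphi\in C^1([0,T]\times[0,1])$ with $\varphi(T,\cdot)=0$ and $\varphi(\cdot,1)=k\varphi(\cdot,0)$.
\end{definition}

The constants in the theorem are built from
\begin{equation}\label{eq:par}
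\theta=\frac{\rho^*}{B+\rho^*}\in[0,1),\qquad \eps=\frac{(1-k)(1-\theta)}{2}\in\Big(0,\frac12\Big].
\end{equation}

\begin{theorem}[ISS]\label{thm:main}
Let $\rho^*\ge0$, $k\in[0,1)$ and $R>0$, let $\lambda$ be given by \eqref{eq:velocity}, and set
\begin{equation}\label{eq:gamma}
\gamma_2=\frac1{\sqrt{k+\eps}},\qquad \gamma_1=\frac\eps2\,\lambda(\rho^*+\gamma_2R),\qquad \gamma_3=\frac{k\gamma_2}{\sqrt2\,\eps}.
\end{equation}
For every disturbance $d$, every non-negative weak solution with $\|\rho_0-\rho^*\|\le R$ satisfies
\begin{equation}\label{eq:iss}
\|\rho(t,\cdot)-\rho^*\|\le\gamma_2e^{-\gamma_1t}\|\rho_0-\rho^*\|+\gamma_3\sup_{0\le s\le t}|d(s)|,\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
As in \cite{GHW}, the existence of the solution is a hypothesis. Uniqueness is not needed. We have corrected two misprints in the definitions of \cite{GHW}, in agreement with the proof given there. The ISS estimate concerns $\rho-\rho^*$ rather than $\rho$, and the disturbance enters the weak formulation as $k\lambda(W)d$, as \eqref{eq:feedback} dictates, rather than as $d$. The constants obtained in \cite{GHW} depend on $R$ and on the size of $d$. Section~\ref{sec:ex1} shows that dependence on $R$ is unavoidable.
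\end{remark}

We first center the system at the equilibrium. Put
\[
u=\rho-\rho^*,\qquad w(t)=\int_0^1u(t,x)\,dx=W(t)-\rho^*,\qquad v(t)=\lambda(W(t)),\qquad \xi(t)=\int_0^tv(s)\,ds .
\]
The function $v$ is continuous and positive, and \eqref{eq:velocity} gives
\begin{equation}\label{eq:theta}
\rho^*\big(\lambda(\rho^*)-v\big)=\theta\,v\,w .
\end{equation}
For a classical solution, dividing \eqref{eq:feedback} by $v$ therefore yields
\begin{equation}\label{eq:bc}
u(t,0)=k\,u(t,1)+(1-k)\theta\,w(t)+k\,d(t),
\end{equation}
and an integration by parts yields, for $m\in\{1,2\}$ and $b\in\mathbb R$,
\begin{equation}\label{eq:balance}
\frac{d}{dt}\int_0^1(1-bx)\,u^m\,dx=v\Big[u(t,0)^m-(1-b)\,u(t,1)^m-b\int_0^1u^m\,dx\Big].
\end{equation}
The following routine lemma says that both identities remain true for weak solutions.

\begin{lemma}\label{lem:weak}
A weak solution has boundary values $u(\cdot,0),u(\cdot,1)\in L^2_{\rm loc}([0,\infty))$ for which \eqref{eq:bc} and \eqref{eq:balance} hold for almost every $t$. The integral on the left of \eqref{eq:balance} is absolutely continuous on bounded time intervals.
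\end{lemma}

\begin{proof}
By Definition~\ref{def:weak} and \eqref{eq:theta}, every $C^1$ function $\varphi$ with compact support in $(0,\infty)\times[0,1]$ and $\varphi(\cdot,1)=k\varphi(\cdot,0)$ satisfies
\begin{equation}\label{eq:weaku}
\int_0^\infty\!\!\int_0^1u\,(\partial_t\varphi+v\,\partial_x\varphi)\,dx\,dt+\int_0^\infty v\,\big((1-k)\theta w+kd\big)\varphi(t,0)\,dt=0 .
\end{equation}
Let $I_t=(\xi(t)-1,\xi(t))$ and $0\le t_1<t_2$. Take $\varphi=\chi(t)\psi(\xi(t)-x)$ with $\chi\in C_c^1(t_1,t_2)$ and $\psi\in C_c^1(I_{t_1}\cap I_{t_2})$. This function vanishes at $x=0$ and $x=1$, so \eqref{eq:weaku} shows that the continuous function $t\mapsto\int_0^1u(t,x)\psi(\xi(t)-x)\,dx$ is constant on $[t_1,t_2]$. Hence the functions $y\mapsto u(t,\xi(t)-y)$, defined on the intervals $I_t$, agree almost everywhere on overlaps. They define one function $f$ with
\[
u(t,x)=f(\xi(t)-x)\qquad\text{for every $t\ge0$ and almost every $x$.}
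\]
For each $T$, finitely many $I_t$ cover $(-1,\xi(T))$, so $f\in L^2(-1,\xi(T))$. Set $u(t,0)=f(\xi(t))$ and $u(t,1)=f(\xi(t)-1)$. Since $\xi$ is $C^1$ with $\xi'=v>0$, the function
\[
\int_0^1(1-bx)\,u^m\,dx=\int_{\xi(t)-1}^{\xi(t)}\big(1-b\xi(t)+by\big)f(y)^m\,dy
\]
is absolutely continuous on $[0,T]$, and differentiating it gives \eqref{eq:balance}.

Finally, take $\varphi=\chi(t)(1-(1-k)x)$ with $\chi\in C_c^1(0,\infty)$ in \eqref{eq:weaku}. This gives
\begin{equation}\label{eq:moment}
\frac d{dt}\int_0^1\big(1-(1-k)x\big)u\,dx=v\big[(1-k)\theta w+kd-(1-k)w\big].
\end{equation}
Comparing with \eqref{eq:balance} for $m=1$ and $b=1-k$, we obtain \eqref{eq:bc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The non-negative numbers $k$, $(1-k)\theta$ and $2\eps$ add up to $1$. Thus \eqref{eq:bc} expresses $u(t,0)$ as a convex combination of $u(t,1)$, $w$ and $kd/(2\eps)$. By Jensen's inequality and $w^2\le\|u\|^2$,
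\begin{equation}\label{eq:jensen}
u(t,0)^2\le k\,u(t,1)^2+(1-k)\theta\,\|u\|^2+\frac{k^2}{2\eps}\,d^2 .
\end{equation}
Let $c=(1-k)\theta+\eps$, so that $1-c=k+\eps$, and define
\[
\cL(t)=\int_0^1(1-cx)\,u(t,x)^2\,dx .
\]
Then $\gamma_2^{-2}\|u\|^2\le\cL\le\|u\|^2$. By \eqref{eq:balance} and \eqref{eq:jensen}, for almost every $t$,
\begin{equation}\label{eq:diss}
\cL'=v\Big[u(t,0)^2-(1-c)\,u(t,1)^2-c\,\|u\|^2\Big]\le v\Big[-\eps\cL+\frac{k^2}{2\eps}\,d^2\Big].
\end{equation}

Fix $T\ge0$ and put $M=\frac{k^2}{2\eps^2}\sup_{[0,T]}d^2$. On $[0,T]$ we have $(\cL-M)'\le-\eps v(\cL-M)$, and therefore
\[
\cL(t)-M\le e^{-\eps\xi(t)}\big(\cL(0)-M\big),\qquad 0\le t\le T .
\]
If $\cL(0)\le M$, this gives $\cL(T)\le M$. Otherwise it gives $\cL\le\cL(0)\le R^2$ on $[0,T]$. Then $W\le\rho^*+\|u\|\le\rho^*+\gamma_2R$ on $[0,T]$, and $\eps\xi(T)\ge2\gamma_1T$ because $\lambda$ is decreasing. In both cases
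\[
\gamma_2^{-2}\|u(T,\cdot)\|^2\le\cL(T)\le e^{-2\gamma_1T}\|u(0,\cdot)\|^2+M .
\]
Taking square roots proves \eqref{eq:iss}.
\end{proof}

\begin{remark}
If $\rho^*=0$, then \eqref{eq:theta} holds with $\theta=0$ for any velocity. The proof then applies to every continuous $\lambda:[0,\infty)\to(0,\infty)$, with $\gamma_1=\frac\eps2\min_{[0,\gamma_2R]}\lambda$. This covers \cite[Remark 1]{GHW}.
\end{remark}

\section{Stability of the upwind scheme with measurement error}\label{sec:disc}

Let $J\in\mathbb N$, $\Delta x=1/J$, $\Delta t>0$ and $t^n=n\Delta t$. For cell values $\rho^n=(\rho^n_1,\dots,\rho^n_J)$ define
\[
\|\rho^n\|_{\Delta x}^2=\Delta x\sum_{j=1}^J(\rho_j^n)^2,\qquad W^n=\Delta x\sum_{j=1}^J\rho_j^n,\qquad \lambda^n=\frac A{B+W^n},\qquad r^n=\frac{\lambda^n\Delta t}{\Delta x}.
\]
We use the scheme of \cite{GHW}, with the boundary relation imposed for all $n\ge0$:
\begin{equation}\label{eq:scheme}
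\begin{cases}
\rho_j^{n+1}=(1-r^n)\rho_j^n+r^n\rho_{j-1}^n,& j=1,\dots,J,\\[2pt]
\rho_0^n=k\rho_J^n+(1-k)\rho^*\lambda(\rho^*)/\lambda^n+kd^n .
\end{cases}
\end{equation}

\begin{theorem}[Discrete ISS]\label{thm:disc}
Let $\rho^*\ge0$, $k\in[0,1)$ and $R>0$. Consider a solution of \eqref{eq:scheme} with $\|\rho^0-\rho^*\|_{\Delta x}\le R$ that satisfies the CFL condition $0<r^n\le1$ for all $n$. Then, with the constants \eqref{eq:gamma},
\begin{equation}\label{eq:diss-iss}
\|\rho^n-\rho^*\|_{\Delta x}\le\gamma_2e^{-\gamma_1t^n}\|\rho^0-\rho^*\|_{\Delta x}+\gamma_3\max_{0\le s<n}|d^s|,\qquad n\ge1 .
\end{equation}
If in addition $\rho^0_1,\dots,\rho^0_J\ge0$ and $kd^n\ge-(1-k)\theta B$ for all $n$, then all $\rho_j^n$ are non-negative.
\end{theorem}

\begin{proof}
The boundary relation reads $\rho_0^n=k\rho_J^n+(1-k)\theta(B+W^n)+kd^n$, so the last assertion follows by induction on $n$. In terms of $u_j^n=\rho_j^n-\rho^*$ and $w^n=W^n-\rho^*$, the same relation is
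\[
u_0^n=ku_J^n+(1-k)\theta w^n+kd^n .
\]
Hence \eqref{eq:jensen} holds for $u_0^n$, $u_J^n$, $\|u^n\|_{\Delta x}$ and $d^n$. With $c$ as before, put
\[
p_j=1-c(j-1)\Delta x,\qquad \cL^n=\Delta x\sum_{j=1}^Jp_j(u_j^n)^2 ,
\]
so that $\gamma_2^{-2}\|u^n\|_{\Delta x}^2\le\cL^n\le\|u^n\|_{\Delta x}^2$. Convexity and the CFL condition give $(u_j^{n+1})^2\le(1-r^n)(u_j^n)^2+r^n(u_{j-1}^n)^2$. Summing by parts, we find the counterpart of \eqref{eq:diss}:
\begin{align*}
\frac{\cL^{n+1}-\cL^n}{\Delta t}&\le\lambda^n\sum_{j=1}^Jp_j\big[(u_{j-1}^n)^2-(u_j^n)^2\big]\\
&=\lambda^n\Big[(u_0^n)^2-(1-c)(u_J^n)^2-c\,\|u^n\|_{\Delta x}^2\Big]\le\lambda^n\Big[-\eps\cL^n+\frac{k^2}{2\eps}(d^n)^2\Big].
\end{align*}
Fix $N\ge1$ and put $M=\frac{k^2}{2\eps^2}\max_{0\le s<N}(d^s)^2$. Since $0<\lambda^s\Delta t\le\Delta x\le1$, the numbers $1-\eps\lambda^s\Delta t$ lie in $(0,1)$, and
\[
\cL^n-M\le(\cL^0-M)\prod_{s=0}^{n-1}(1-\eps\lambda^s\Delta t),\qquad 0\le n\le N .
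\]
If $\cL^0\le M$, then $\cL^N\le M$. Otherwise $\cL^n\le\cL^0\le R^2$ for $n\le N$. Then $0<B+W^n\le B+\rho^*+\gamma_2R$, so $\eps\lambda^n\ge2\gamma_1$ and each factor is at most $e^{-2\gamma_1\Delta t}$. In both cases $\cL^N\le e^{-2\gamma_1t^N}\cL^0+M$, which gives \eqref{eq:diss-iss}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:disc} differs from \cite[Theorem 3.3]{GHW} at two points where the statement printed there needs a correction. First, $\rho_0^0$ is left free in \cite{GHW}, although the norm does not see it. With $d\equiv0$, $\rho^0_j=\rho^*$ for $j\ge1$ and $\rho^0_0\ne\rho^*$, the estimate would fail at $n=1$. Second, non-negativity is asserted there without a condition on $d$. For $\rho^*=0$, $k>0$, zero data, $d^0=0$ and $d^1<0$, however, one has $\rho_0^1=kd^1<0$. The estimate \eqref{eq:diss-iss} needs no sign condition on the data or on $d$.
\end{remark}

\section{Examples}\label{sec:ex}

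The following two calculations show how far the constants in Theorem~\ref{thm:main} could be improved. They are not used in the proofs.

\subsection{Example 1: large initial load}\label{sec:ex1}
Let $d\equiv0$ and $\rho_0\equiv\rho^*+R$. Without disturbance, non-negative $L^2$ data have a global non-negative weak solution \cite{CLW,CW}. The right-hand side of \eqref{eq:moment} equals $-2\eps vw$, which is at least $-A$ because $vw\le W\lambda(W)\le A$. Hence
\[
\|u(t,\cdot)\|\ge\int_0^1\big(1-(1-k)x\big)u(t,x)\,dx\ge\frac R2-At .
\]
Suppose that \eqref{eq:iss} held with $\gamma_1,\gamma_2>0$ independent of $R$. Dividing by $R$ and letting $R\to\infty$ would give $\gamma_2e^{-\gamma_1t}\ge1/2$ for all $t$, which is impossible.

\subsection{Example 2: constant measurement error}
Let $k>0$ and $d\equiv\delta>0$. The constant $u=k\delta/(2\eps)$ satisfies \eqref{eq:bc}, so $\rho=\rho^*+k\delta/(2\eps)$ is a stationary solution. Letting $t\to\infty$ shows that any estimate of the form \eqref{eq:iss} has $\gamma_3\ge k/(2\eps)$. The value in \eqref{eq:gamma} exceeds this lower bound by the factor $\sqrt{2/(k+\eps)}$, which is less than $2$ when $k\ge1/2$.

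\section{Conclusion}

For the velocity $A/(B+W)$ and $k\in[0,1)$, the centered feedback law is a convex combination. Together with an affine weight, this gives the ISS estimate for non-negative weak solutions with data in any ball of $L^2(0,1)$. Under the CFL condition the upwind step is a convex combination too, so the scheme \eqref{eq:scheme} satisfies the same estimate with constants independent of the mesh.

\end{document}
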